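\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm}
\usepackage[authoryear,round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\XX}{\mathbb{X}}
\newcommand{\UU}{\mathbb{U}}
\newcommand{\OO}{\mathbb{O}}
\newcommand{\barXX}{\overline{\mathbb{X}}}
\newcommand{\sys}{\mathcal{D}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\dpomdp}{\textsc{Det-Pomdp}}

\title{A Grid Theorem and Complexity Lower Bounds for Individual\\
Deterministic Partially Observed Markov Decision Processes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In a Deterministic Partially Observed Markov Decision Process (\dpomdp), only the initial state is uncertain, and the cost of Dynamic Programming is the number of reachable beliefs. Littman, and later Vessaire et al., bounded this number from above. We ask whether a given system with many beliefs can nevertheless be easy.

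We fix arbitrary finite-horizon dynamics and observations, of size~$n$, and let only the initial belief and the time-dependent costs vary. If some initial belief reaches $N$ beliefs, then these data alone encode every Subset Sum instance with $(\log N)^{1/10}/\mathrm{polylog}\,n$ items, through a polynomial-time reduction with advice. Unconditional lower bounds follow for linear and semidefinite formulations. Approximation is governed by another quantity, the number~$S$ of reachable supports, for which we give both an algorithm and a reduction. If satisfiability needs circuits of size $2^{m^{\Omega(1)}}$, then a family of systems is solvable in quasi-polynomial time exactly when $N$ is quasi-polynomial, and has a quasi-polynomial additive approximation scheme exactly when $S$ is. The proofs rest on a grid theorem for pushforward mappings.
\end{abstract}

\section{Introduction}

A Partially Observed Markov Decision Process describes decisions taken over time without seeing the state. Dynamic Programming (DP) solves it over beliefs, that is, conditional distributions of the state. In a \dpomdp, transitions and observations are deterministic. \citet{littman} showed that at most $(1+|\XX|)^{|\XX|}$ beliefs are then reachable, where $\XX$ is the state set, and \citet{bonet} showed that the model covers many planning problems. \citet{vessaire} represented beliefs as pushforward measures, sharpened Littman's bound, and identified a \emph{separated} subclass with fewer beliefs.

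This line of work looks for tractable systems by counting beliefs. Is that the right quantity to count? The known hardness results do not say, because they build the dynamics from the formula to be encoded (\citealp{pt,littman,bonet}; see \citealp{bovy} for a recent account). They show that some \dpomdp s are hard. A user, however, has one particular tank or reservoir, whose dynamics and sensors are given, and only prices and prior knowledge change. Such a system could have exponentially many beliefs and still yield to another method, for instance a compact linear program. For approximation, a small covering number of the reachable beliefs is known to be sufficient \citep{hsu}.

In this paper, we prove lower bounds that apply to \emph{every} finite-horizon \dpomdp\ as it stands. No state, control, observation or stage is added. Our model is the theory of graphical models, where the grid theorem \citep{rs,cc} shows that every graph of large treewidth supports hard instances \citep{csh,aboulker}. We prove an analogous theorem for pushforward mappings.

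\medskip
Sect.~\ref{sec:model} sets up the problem. Sect.~\ref{sec:exact} states the grid theorem and its consequences for exact solution. Sect.~\ref{sec:approx} treats approximation and gives the resulting classification. Sect.~\ref{sec:tank} applies it to a water tank. Appendix~\ref{sec:app} contains the postponed proofs.

Our main contributions are the following.
\begin{itemize}
\item Every system with many pushforward mappings contains a large grid (Theorem~\ref{th:grid}).
\item Every system with many beliefs encodes large Subset Sum instances (Theorem~\ref{th:exact}). Unconditionally, it has an initial belief for which all linear and semidefinite formulations are large (Theorem~\ref{th:lp}).
\item Every system with few reachable supports has an approximation scheme (Theorem~\ref{th:scheme}), and every system with many is hard to approximate (Theorem~\ref{th:inapprox}).
\item Under a circuit lower bound for satisfiability, these results classify all families of systems, for exact and for approximate solution (Corollary~\ref{cor:class}).
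\end{itemize}
The reductions are nonuniform, and they choose the initial belief as well as time-dependent costs. They lose a polynomial in the exponent, so the classification concerns quasi-polynomial time, not polynomial time.

\section{Formulation of \dpomdp s over a fixed system}\label{sec:model}

We first separate the fixed data from the variable data, and then define the two quantities that we count.

\paragraph{Ingredients of a system.}
A \emph{system} $\sys$ consists of a horizon $T\ge1$, finite sets $\XX$, $\UU$, $\OO$ of states, controls and observations, and mappings $\varphi_t:\XX\times\UU\to\XX$ and $\beta_{t+1}:\XX\times\UU\to\OO$ for $0\le t<T$. We put
\[
n=T+|\XX|+|\UU||\OO|+1\ge4,\qquad \ell=\lceil\log_2n\rceil .
\]

\paragraph{Formulation of an instance.}
An \emph{instance over $\sys$} consists of an initial belief $b_0$ and of costs $L_t:\XX\times\UU\to\mathbb{Q}$ and $L_T:\XX\to\mathbb{Q}$, all rational and written in binary. Its \emph{value} is
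\[
\min\ \mathbb{E}\Big[\sum_{t<T}L_t(X_t,U_t)+L_T(X_T)\Big].
\]
Here $X_0$ has law $b_0$, $X_{t+1}=\varphi_t(X_t,U_t)$, $O_{t+1}=\beta_{t+1}(X_{t+1},U_t)$, and $U_t$ is a function of $O_1,\dots,O_t$. Thus $b_0$ is the belief held when the first control is chosen.

\begin{remark}\label{rem:forbid}
When building an instance, we may allow only a nonempty subset of controls at each time. If the other costs are at most $c$ in absolute value, it suffices to give the remaining controls the cost $2(T+1)c+1$ in every state. No optimal policy then uses them.
\end{remark}

\paragraph{Pushforwards and Dynamic Programming.}
Following \citet{vessaire}, we add a cemetery point and write $\barXX=\XX\cup\{\partial\}$. A \emph{letter} is a couple $(u,o)$. At time $t$, it sends $x\in\XX$ to $\varphi_t(x,u)$ if this move produces the observation $o$, and to $\partial$ otherwise. It fixes $\partial$. A \emph{word} $w$ on $[s,t)$ has one letter for each time of this interval, and $x\cdot w$ denotes the image of $x$.

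A \emph{mass vector} is a nonnegative vector $\mu$ on $\XX$, of total mass $|\mu|$. We write $\mu\cdot w$ for the restriction to $\XX$ of its pushforward by $w$. Numerical functions on $\XX$ are extended by $0$ at $\partial$. The value is $V_0(b_0)$, where $V_T(\mu)=\langle\mu,L_T\rangle$ and
\begin{equation}\label{eq:dp}
V_t(\mu)=\min_{u}\Big(\langle\mu,L_t(\cdot,u)\rangle+\sum_{o}V_{t+1}\big(\mu\cdot(u,o)\big)\Big).
\end{equation}
These functions are positively homogeneous, so we may start from an unnormalized mass vector.

\begin{definition}
The \emph{beliefs reachable at time $t$} from $b_0$ are the normalizations of the nonzero vectors $b_0\cdot w$, for $w$ a word on $[0,t)$. We denote by $N(\sys)$ the maximum of their number over $b_0$ and $t$. We denote by $S(\sys)$ the maximum of the number of their distinct supports.
\end{definition}

We have $1\le S\le N$. By~\eqref{eq:dp}, DP computes the value in time $N$ times a polynomial in the input length.

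\section{Reachable beliefs and complexity of exact solution}\label{sec:exact}

In \S\ref{sec:grid}, we exhibit a pattern that every system with many beliefs contains. In \S\ref{sec:hard} and \S\ref{sec:lp}, we turn it into lower bounds.

\subsection{The grid theorem}\label{sec:grid}

\begin{definition}
A \emph{grid of order $k$} consists of times $0=t_0<\dots<t_k\le T$, of two words $v_j^0,v_j^1$ on each interval $[t_{j-1},t_j)$, and of states $x_1,\dots,x_k\in\XX$, with the following properties.
\begin{itemize}
\item[(G1)] For all $i$ and $j$, the state $x_i\cdot v_1^{z_1}\cdots v_j^{z_j}$ depends on $z\in\{0,1\}^k$ only through $z_i$.
\item[(G2)] For all $i$, the two resulting states $y_i^0,y_i^1\in\barXX$ at time $t_k$ are distinct.
\end{itemize}
\end{definition}

In a grid, the decision-maker takes $k$ successive binary decisions. The trajectory from $x_i$ records the $i$th decision and ignores the others. A grid of order $k$ therefore yields $2^k$ pushforward mappings. The next theorem is a converse, with polynomial loss.

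\begin{theorem}\label{th:grid}
Let $(g_x)_{x\in\XX}$ be mappings defined on $\barXX$, and call $(g_x(x\cdot w))_{x\in\XX}$ the \emph{output} of a word $w$. If the words on $[0,t)$ have at least $2^{51k^5\ell^3}$ outputs, then there is a grid of order $k$ with $t_k=t$ and $g_{x_i}(y_i^0)\ne g_{x_i}(y_i^1)$ for all $i$.
\end{theorem}

The proof is in \S\ref{app:grid}. Taking each $g_x$ to be the identity, we obtain a grid of order $k$ as soon as $\log_2N\ge51k^5\ell^3$.

\subsection{Hardness from costs and initial belief alone}\label{sec:hard}

Our reductions are carried out by a single polynomial-time algorithm. It receives $\sys$, the problem to be encoded, and an advice string of length $n^{O(1)}$ that depends only on $\sys$ and on the size parameter $m$. It outputs an instance over $\sys$, whose value gives the answer in polynomial time. Below, $C$ denotes a sufficiently large absolute constant.

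Subset Sum with $m$ items asks, given positive integers $a_0,\dots,a_m$, whether $\sum_{j=1}^m a_jz_j=a_0$ for some $z\in\{0,1\}^m$.

\begin{theorem}\label{th:exact}
If $\log_2N(\sys)\ge Cm^{10}\ell^{13}$, then Subset Sum with $m$ items reduces, with advice, to computing the value of an instance over $\sys$.
\end{theorem}

The proof is in \S\ref{app:exact}. A cost paid at the $j$th decision of a grid can read the earlier decisions, and this produces the quadratic function $(\sum_ja_jz_j-a_0)^2$. The difficulty is to keep the decision-maker on the words of the grid. A cost sees neither the past controls nor the initial state, and trajectories may merge or be told apart by an observation.

\subsection{Unconditional bounds for convex formulations}\label{sec:lp}

The \emph{occupation polytope} $P(\sys,b_0)$ is the convex hull, over all policies, of the vectors $(\mathbb{P}(X_t=x,U_t=u))_{t,x,u}$. Solving an instance amounts to minimizing a linear function over it. A \emph{linear formulation of size $r$} is a polyhedron with $r$ inequalities that projects onto it. A \emph{semidefinite formulation of size $r$} uses instead an affine section of the cone of $r\times r$ positive semidefinite matrices. The flow formulation of~\eqref{eq:dp} is linear, of size at most $T|\UU|N$.

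\begin{theorem}\label{th:lp}
If $k\ge2$ and $\log_2N(\sys)\ge Ck^{20}\ell^{13}$, then there is an initial belief $b_0$ such that a face of $P(\sys,b_0)$ projects onto the correlation polytope $\mathrm{conv}\{zz^{\top}:z\in\{0,1\}^k\}$. Consequently, every linear formulation of $P(\sys,b_0)$ has size at least $1.5^k$, and every semidefinite formulation has size $2^{\Omega(k^{2/13})}$.
\end{theorem}

The first assertion is proved in \S\ref{app:exact}. The two bounds hold for the correlation polytope by \citet{kw}, who sharpened \citet{fiorini}, and by \citet{lrs}. They transfer because taking a face or a projection does not increase the size of a formulation.

\section{Reachable supports and complexity of approximation}\label{sec:approx}

The reduction of Theorem~\ref{th:exact} uses numbers with many digits. In \S\ref{sec:supp}, we show that $S$ decides whether this can be avoided. In \S\ref{sec:class}, we combine the results.

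\subsection{Upper and lower bounds}\label{sec:supp}

\begin{theorem}\label{th:scheme}
For every system, every instance with costs in $[-1,1]$ and every $\varepsilon\in(0,1)$, the value can be computed within $\varepsilon$ in time $(n/\varepsilon)^{O(\ell\log(2S))}$ times a polynomial in the input length.
\end{theorem}

\begin{theorem}\label{th:inapprox}
If $\log_2S(\sys)\ge Cm^{10}\ell^{15}$, then Minimum Vertex Cover, on graphs with $m$ vertices and edges in total, reduces with advice to computing within $n^{-12}$ the value of an instance over $\sys$ with costs in $[-1,1]$.
\end{theorem}

The proofs are in \S\ref{app:scheme} and \S\ref{app:inapprox}. The algorithm rounds $b_0$ and runs DP. What has to be proved is that few supports force few beliefs once the initial belief has been rounded.

\subsection{Classification of families of systems}\label{sec:class}

A quantity is \emph{quasi-polynomial} in $r$ if it is at most $2^{(\log r)^{O(1)}}$.

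\begin{assumption}\label{ass:sat}
There is $\gamma>0$ such that, for all large $m$, deciding the satisfiability of formulas of length at most $m$ requires circuits of size $2^{m^\gamma}$.
\end{assumption}

This is a nonuniform version, with an arbitrarily small exponent, of the hypothesis of \citet{sh}. We do not use the Exponential Time Hypothesis, whose recent status is discussed by the \citet{mit}.

\begin{corollary}\label{cor:class}
Consider any family of systems, and suppose that Assumption~\ref{ass:sat} holds.
\begin{enumerate}
\item Values over the family are computable in time quasi-polynomial in the input length if and only if $N$ is quasi-polynomial in $n$ on the family.
\item For costs in $[-1,1]$, they are computable within $\varepsilon$, in time quasi-polynomial in the input length and in $1/\varepsilon$, if and only if $S$ is quasi-polynomial in $n$ on the family.
\end{enumerate}
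\end{corollary}

\begin{proof}
Sufficiency is unconditional, by DP and Theorem~\ref{th:scheme}. Conversely, suppose that an exact quasi-polynomial algorithm exists. For a system of the family, let $m\le n$ be the largest integer allowed by Theorem~\ref{th:exact}. Satisfiability at length $m^{\Omega(1)}$ reduces to Subset Sum with at most $m$ items of polynomial length. Hardwiring the system and the advice gives circuits of size $2^{\ell^{O(1)}}$ for it. By Assumption~\ref{ass:sat}, we get $m\le\ell^{O(1)}$, hence $\log N\le\ell^{O(1)}$. The second item follows in the same way from Theorem~\ref{th:inapprox}.
\end{proof}

A weaker assumption suffices for exponential growth. Suppose that a family contains, for each $r$, a system of size $r^{O(1)}$ with $N\ge2^r$. Then a polynomial-time exact algorithm for it would give $\mathrm{NP}\subset\mathrm{P/poly}$.

\begin{remark}
Suppose that no letter merges two states into a state of $\XX$, as with the translation dynamics of \citet{vessaire}. Label the states by $\ell$ bits. A pushforward mapping is then determined by the images of $\XX$ and of the $\ell$ sets on which a given bit equals~$1$. Hence $N\le(S+1)^{\ell+1}$, and the two criteria of Corollary~\ref{cor:class} coincide.
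\end{remark}

\section{Application to a partially observed tank}\label{sec:tank}

We consider a variant of the tank of \citet{vessaire}, with
\[
\XX=\{0,\dots,4T\},\qquad\UU=\{1,2\},\qquad\varphi_t(x,u)=\max(x-u,0).
\]
Three sensors give three different behaviors. We write $c_1<\dots<c_T$ for the cumulative volumes removed.

\paragraph{A gauge.}
Let the observation be a nondecreasing function of the level. The initial levels that agree with a history form an interval. A pushforward mapping is determined by this interval and by the volume removed. Hence $N\le n^3$, and DP is polynomial.

\paragraph{A switch near the bottom.}
Let the sensor signal exactly when the level is $1$. After a signal, the state is known. Without a signal, the support is determined by the volume removed and by whether it contains $0$. Hence $S=O(T)$.

Now take $b_0(x)$ proportional to $2^x$, and a history of length $T$ without signal. The top of the support reveals $c_T$. The mass at $0$, relative to the mass at the top, reveals the set $\{0,\dots,c_T\}\setminus\{c_1+1,\dots,c_T+1\}$, hence all the controls. Therefore $N\ge2^T$. This tank has a quasi-polynomial approximation scheme, but no polynomial exact algorithm unless $\mathrm{NP}\subset\mathrm{P/poly}$.

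\paragraph{A switch at mid-height.}
Let the sensor signal exactly when the level is $2T$, and let $b_0$ have full support. After $T$ stages without signal, the levels of $[1,2T]$ missing from the support are the numbers $2T+c_t-c_T$. They reveal all controls but the first, so $S\ge2^{T-1}$. Unless $\mathrm{NP}\subset\mathrm{P/poly}$, this tank has no additive approximation scheme that is polynomial in the input length and in $1/\varepsilon$.

\section{Conclusion}

When the costs and the initial belief are free, the number of reachable beliefs measures the difficulty of a \dpomdp, and not only the running time of DP. The number of reachable supports plays the same role for approximation. Table~\ref{tab:summary} gathers the bounds. We have not optimized the exponents. We do not know the best exponent in Theorem~\ref{th:grid}, nor whether the advice can be removed.

\begin{table}[htbp]
\centering\small
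\begin{tabular}{|l|l|l|}
\hline
Problem & Upper bound & Contained in every system\\
\hline
Exact value & $N\cdot\mathrm{poly}$ & Subset Sum, $\lfloor(\log_2 N/(C\ell^{13}))^{1/10}\rfloor$ items\\
Linear formulation & $T|\UU|N$ & Correlation polytope, order $\lfloor(\log_2 N/(C\ell^{13}))^{1/20}\rfloor$\\
Value within $\varepsilon$ & $(n/\varepsilon)^{O(\ell\log 2S)}\cdot\mathrm{poly}$ & Vertex Cover, size $\lfloor(\log_2 S/(C\ell^{15}))^{1/10}\rfloor$\\
\hline
\end{tabular}
\caption{Bounds for an arbitrary system. The reductions use advice, and the last one takes $\varepsilon=n^{-12}$.}\label{tab:summary}
\end{table}

\appendix
\section{Appendix}\label{sec:app}

We prove the grid theorem in \S\ref{app:grid} and prepare grids for the reductions in \S\ref{app:lemmata}. Exact solution is treated in \S\ref{app:exact}, and approximation in \S\ref{app:scheme} and \S\ref{app:inapprox}.

\subsection{Proof of Theorem~\ref{th:grid}}\label{app:grid}

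Put $\lambda=4k\ell$ and $h=k^2\lambda^2+1$. There are at least $2^{3k\ell h}$ outputs.

\paragraph{Step 1: intervals that all matter.}
We progressively fix the letters at some times. Let $p$ be the number of times still free, and $M$ the number of outputs of the words that respect the fixed letters. If $p\ge k$, cut $[0,t)$ into $k$ intervals, each containing at least $p/(2k)$ free times. If the free letters of one interval can be fixed so that at least $2^{-h}M$ outputs remain, fix them and start again.

Each round multiplies $p$ by at most $1-1/(2k)$, so there are at most $2k\ln n+1\le2k\ell$ rounds. Thus $M\ge2^{k\ell h}\ge n^k$ throughout, and $M\le n^p$ gives $p\ge k$. The process therefore ends with $k$ intervals $[t_{j-1},t_j)$ such that
\begin{equation}\label{eq:spread}
\text{fixing the word on any one interval leaves fewer than $2^{-h}M$ outputs.}
\end{equation}
Let $\mathcal W$ contain, for each of the $M$ outputs, one word that produces it and respects the fixed letters. We write $w_j$ for the part of $w$ on the $j$th interval.

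\paragraph{Step 2: splitting a set of words.}
A \emph{$j$-fork} is a list of states $s_0\in\XX$ and $s_1,\dots,s_k,s'_j,\dots,s'_k\in\barXX$ with $g_{s_0}(s_k)\ne g_{s_0}(s'_k)$. There are at most $n^{2k+1}\le2^{\lambda-1}$ of them. A $j$-fork defines two sets of words:
\begin{align*}
A^0&=\{w:\ s_{l-1}\cdot w_l=s_l\text{ for all }l,\text{ and }s'_{l-1}\cdot w_l=s'_l\text{ for all }l>j\},\\
A^1&=\{w:\ s_{j-1}\cdot w_j=s'_j\}.
\end{align*}
We claim that, if $\mathcal V\subset\mathcal W$ and $|\mathcal V|\ge2^{1-h}M$, then for each $j$ some $j$-fork satisfies
\begin{equation}\label{eq:split}
|\mathcal V\cap A^0|\ge2^{-\lambda}|\mathcal V|\quad\text{and}\quad|\mathcal V\cap A^1|\ge2^{-\lambda}|\mathcal V| .
\end{equation}
Fix $w'\in\mathcal V$. The words of $\mathcal V$ have distinct outputs. By~\eqref{eq:spread}, replacing $w_j$ with $w'_j$ therefore preserves the output for at most $|\mathcal V|/2$ words $w\in\mathcal V$. Whenever the output changes at a coordinate $s_0$, the two trajectories from $s_0$ form a $j$-fork with $(w,w')\in A^0\times A^1$. So these rectangles cover at least half of $\mathcal V^2$. One of them covers at least a fraction $2^{-\lambda}$, which gives~\eqref{eq:split}.

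\paragraph{Step 3: independent forks.}
We adapt the halving argument of \citet{abch}. Consider sequences made of a $1$-fork, a $2$-fork, and so on up to a $j$-fork, with sets $A_i^0,A_i^1$. Say that $\mathcal V$ \emph{shatters} such a sequence if it meets $A_1^{z_1}\cap\dots\cap A_j^{z_j}$ for every $z$. We show, by induction on $j\le k$, that every $\mathcal V\subset\mathcal W$ with
\[
|\mathcal V|\ge2^{1-h+jk\lambda^2}M
\]
shatters a sequence of length $j$. For $j=0$, this says that $\mathcal V$ is nonempty.

Suppose that $\mathcal V$ shatters no sequence of length $j$, and split it by~\eqref{eq:split}. No sequence of length $j-1$ is shattered by both parts, since it could be extended by the fork. Hence one part shatters at most half as many such sequences as $\mathcal V$ does. Pass to that part, and do this $k\lambda$ times. There are fewer than $2^{k\lambda}$ sequences, so the final set shatters none. But its size is at least $2^{1-h+(j-1)k\lambda^2}M$, which contradicts the induction hypothesis.

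\paragraph{Step 4: the grid.}
By the choice of $h$, the set $\mathcal W$ shatters a sequence of length $k$. Choose
\[
w^0\in\bigcap_iA_i^0\qquad\text{and}\qquad w^j\in A_j^1\cap\bigcap_{i\ne j}A_i^0\quad(1\le j\le k).
\]
Put $v_j^0=w_j^0$ and $v_j^1=w_j^j$, and let $x_i$ be the state $s_0$ of the $i$th fork. Consider that fork. For $j\ne i$, both $v_j^0$ and $v_j^1$ are parts of words of $A_i^0$. They both send $s_{j-1}$ to $s_j$ and, if $j>i$, they both send $s'_{j-1}$ to $s'_j$. Finally,  $v_i^0$ and $v_i^1$ send $s_{i-1}$ to $s_i$ and $s'_i$ respectively. This proves (G1) and (G2), with $y_i^0=s_k$ and $y_i^1=s'_k$.\qed

\subsection{Technical lemmata on grids}\label{app:lemmata}

We call the trajectory from $x_i$ \emph{token} $i$, the interval $[t_{i-1},t_i]$ \emph{block} $i$, and the times $t_j$ \emph{boundaries}. A \emph{thread} $\pi=(i,c)$ is token $i$ under the condition $z_i=c$. Its states at the boundaries are well defined by (G1). In a block $j\ne i$, its state at time $t$ depends only on $e=z_j$, and we write it $\pi^e(t)$. The thread is \emph{alive} if $y_i^c\ne\partial$. We use the following facts.

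\begin{itemize}
\item The two threads of token $i$ coincide up to $t_{i-1}$ and differ at every later boundary. At least one is alive.
\item Up to $t_{i-1}$, token $i$ lies in $\XX$ and shares its state with no other token. Indeed, $v_i^0$ and $v_i^1$ act differently on its state at $t_{i-1}$, and identically on $\partial$ and on the states of the other tokens.
\item We obtain a \emph{subgrid} by keeping some tokens and playing $v_j^0$ in the blocks of the others. Each of these blocks is attached to the preceding kept block, or to the first one if none precedes it. We may also stop at any boundary that follows all kept blocks.
\item If each of $r$ objects \emph{excludes} at most $\Delta$ others, then there are at least $r/(2\Delta+1)$ objects none of which excludes another.
\end{itemize}

A grid is \emph{tidy} if every thread that ends at $\partial$ gets there within its own block. Subgrids of tidy grids are tidy.

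\begin{lemma}\label{lem:tidy}
A grid of order $k^2$ has a tidy subgrid of order $k$.
\end{lemma}

\begin{proof}
Let $d(i)\ge i$ be the block in which a thread of token $i$ reaches $\partial$, with $d(i)=k^2+1$ if neither does. Among the $k^2$ intervals $[i,d(i)]$, either $k$ are pairwise disjoint or $k+1$ contain a common integer $j$. In the first case, keep those $k$ tokens. In the second, keep $k$ of them with $i<j$, and stop at $t_{j-1}$.
\end{proof}

Inside a block, the decision-maker might switch from one word to the other. The next lemma provides threads that detect a switch, except at times when it disturbs few tokens. Put $\delta=50\ell$.

\begin{lemma}\label{lem:flags}
In a tidy grid of order $K\ge\delta$, there is a set $F$ of alive threads of distinct tokens, called \emph{flags}, with $1\le|F|\le K/4$ and with the following properties. Let $t$ be any time of any block $j$. Disregard token $j$, and put $H_t^e=\{\pi^e(t):\pi\in F\}$.
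\begin{itemize}
\item[(a)] If $\pi^0(t)=\pi^1(t)$ for every flag, then at most $\delta$ tokens have a thread with $\pi^0(t)\ne\pi^1(t)$.
\item[(b)] If $x\in\XX\setminus H_t^e$, then at most $\delta$ tokens have a thread with $\pi^e(t)=x$.
\item[(c)] If $H_t^0=H_t^1$, then at most $4\delta$ unflagged tokens have a thread with $\pi^1(t)\notin H_t^1\cup\{\pi^0(t)\}$.
\end{itemize}
\end{lemma}

\begin{proof}
Independently for each token, choose at most one flag, each alive thread being chosen with probability $1/16$. Then $|F|\le K/4$ with probability at least $1/2$, and $F=\emptyset$ with probability at most $(15/16)^\delta$.

Fix $j$ and $t$. In block $j$, a thread that is not alive is either at $\partial$ throughout or equal to the other thread of its token. So only alive threads need be counted. It follows that (a) fails with probability at most $(15/16)^\delta$, and so does (b) for given $e$ and $x$.

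For (c), call $\pi^0(t)$ the \emph{tail} and $\pi^1(t)$ the \emph{head} of $\pi$. Call $F$ \emph{balanced} if $H_t^0=H_t^1$. A set $B$ of alive threads of distinct unflagged tokens is \emph{free} if no head of $B$ is a tail of $F\cup B$. When $F$ is balanced and $B$ is free, $B$ consists exactly of those threads of $F\cup B$ whose head is not a tail. The mapping $(F,B)\mapsto F\cup B$ is therefore injective, and
\[
\sum_{F\text{ balanced}}\mathbb{P}(F)\sum_{B\text{ free}}16^{-|B|}\le\sum_{F,B}\mathbb{P}(F\cup B)\le1 .
\]
If (c) fails, choose one offending thread for each of $4\delta$ tokens. Take a uniformly random set of states, and keep the threads with head inside it and tail outside. For some outcome, this gives a free set of size at least $\delta$. All its subsets are free, so the inner sum is at least $(17/16)^\delta$. Hence (c) fails with probability at most $(16/17)^\delta\le n^{-4}$.

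There are at most $2n$ couples $(j,t)$, and $(2n(2n+2)+1)n^{-4}<1/2$. So some $F$ has all the properties.
\end{proof}

\subsection{Proof of Theorems~\ref{th:exact} and~\ref{th:lp}}\label{app:exact}

\paragraph{Step 1: anchors and pairs.}
Let $K=4m(4\delta+1)$. Theorem~\ref{th:grid} and Lemma~\ref{lem:tidy} give a tidy grid of order $2K+2$. Call its last two tokens \emph{anchors}, and stop just before their blocks, at a time $\bar t$. The states of the anchors at the boundaries do not depend on $z$. At time $\bar t$, they lie in $\XX$, and they differ from each other and from the states of all the other threads.

Consider a uniformly random $f:\XX\to\{0,1\}$. It separates the two states of a given token at time $\bar t$ with probability $1/2$. Fix an $f$ that does so for at least $K$ tokens, and pass to a subgrid on $K$ of them. Exchanging $v_i^0$ and $v_i^1$ where necessary, we may assume that $f(y_i^c)=c$ for odd $i$, and $f(y_i^c)=1-c$ for even $i$. Apply Lemma~\ref{lem:flags}. At least $K/4$ of the pairs $\{2j-1,2j\}$ contain no flagged token.

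Take such a pair, with tokens $p$ (odd) and $q$ (even). On its double block, let $p_t^e,q_t^e$ be their states under the word $\omega^e=v_{2j-1}^ev_{2j}^e$. Call a time \emph{quiet} if each flag and each anchor has the same state under both words. Both ends of the double block are quiet. Define two times:
\begin{itemize}
\item $\sigma$ is the last quiet time with $(p_t^0,q_t^0)=(p_t^1,q_t^1)$, which precedes the end of the double block;
\item $\tau$ is the first quiet time after $\sigma$ with $(p_t^0,q_t^0)=(q_t^1,p_t^1)$, or the end of the double block if there is none.
\end{itemize}
The two words use different controls at $\sigma$. Otherwise an anchor would force the same observation, hence the same letter, and $\sigma$ would not be last.

By Lemma~\ref{lem:flags}(a), at most $2\delta$ other tokens have a thread whose state at $\sigma$ or at $\tau$ depends on $e$. Let the pair exclude the pairs of these tokens. We select $m$ pairs none of which excludes another, and we number them $1,\dots,m$ in order of time. All the choices made so far form the advice.

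\paragraph{Step 2: the intended words.}
For $z\in\{0,1\}^m$, define a word $w^z$ on $[0,\bar t)$ as follows. In the block of a flag $(i,c)$, use $v_i^c$. On $[\sigma_j,\tau_j)$, use $\omega^{z_j}$. Everywhere else, use the words $v_i^0$.

Along $w^z$, a change of word at $\sigma_j$ or $\tau_j$ takes no flag, no anchor and no token of another selected pair off its thread. If $z_j=0$, then $p_j$ and $q_j$ end on their threads of index $0$. If $z_j=1$, they end either on their threads of index $1$, or on each other's threads of index $0$. In all cases, $f$ takes the value $z_j$ at the final state of $p_j$, and $1-z_j$ at that of $q_j$.

Given $a_0,\dots,a_m$, put $W_j=8^j(1+a_1+\dots+a_m)$. Define $\mu_0$ by giving the mass $W_j+a_j$ to $p_j$ and the mass $W_j$ to $q_j$. Give the flags and the anchors the masses $W_{m+1},W_{m+2},\dots$, the largest one $W$ going to the first anchor. Write $W'$ for the mass of the second anchor. All other states have mass $0$. Let $\mu_t^z$ be the image of $\mu_0$ by the first $t$ letters of $w^z$. The large masses of $p_j$ and $q_j$ compensate, so that
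\begin{equation}\label{eq:readout}
\langle\mu_{\bar t}^z,f\rangle=\Gamma+\sum_ja_jz_j
\end{equation}
for a constant $\Gamma$. Each anchor is alone in its state at time $\bar t$, hence at all earlier times.

\paragraph{Step 3: the current decision can be read linearly.}
Let $\sigma_j<t<\tau_j$. We construct $\eta_t:\XX\to\mathbb{Z}$ such that
\begin{equation}\label{eq:guard}
\langle\mu_t^z,\eta_t\rangle\ge1\ \text{ if }z_j=0,\qquad\langle\mu_t^z,\eta_t\rangle\le-1\ \text{ if }z_j=1 .
\end{equation}
The positions of the flags, of the anchors and of the pairs $i\ge j$ depend only on $e=z_j$. Let $\kappa^e$ be their mass vector, with the terms $a_i$ omitted. Its entries are multiples of $W_j$. The vector $\mu_t^z-\kappa^{z_j}$ is nonnegative, and its mass is less than $(2/7+1/8)W_j<W_j/2$.

We have $\kappa^0\ne\kappa^1$. Otherwise, by uniqueness of digits in base $8$, the time $t$ would be quiet and $\{p_t^0,q_t^0\}=\{p_t^1,q_t^1\}$. This contradicts the definition of $\sigma_j$ or that of $\tau_j$.

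Let $\alpha^e$ be the state of the first anchor. If $\alpha^0\ne\alpha^1$, take $\eta_t=\one_{\alpha^0}-\one_{\alpha^1}$. This works because that anchor outweighs all the other tokens together. If $\alpha^0=\alpha^1=\alpha$, then $\mu_t^z(\alpha)=W$ for all $z$. Choose $x$ with $\kappa^0(x)\ne\kappa^1(x)$, and put $\theta=\min_e\kappa^e(x)+W_j/2$. One of the two functions $\pm(W\one_x-\theta\one_\alpha)$ satisfies~\eqref{eq:guard}.

\paragraph{Step 4: the costs.}
Before $\bar t$, allow only the controls used by the words $w^z$ (Remark~\ref{rem:forbid}). Two controls $u_t^0\ne u_t^1$ can be allowed only when $t$ lies in some $[\sigma_j,\tau_j)$. At such a time, $u_t^1$ has a cost $c_t:\XX\to\mathbb{Q}$. All other costs of allowed controls are zero, as is the final cost. We define the $c_t$ backward in time, putting $c_t=0$ at the other times and
\[
E_t=1+2|\mu_0|\sum_{s>t}\|c_s\|_\infty .
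\]

For $\sigma_j<t<\tau_j$ with $u_t^0\ne u_t^1$, let $c_t=E_t\eta_t$. By~\eqref{eq:guard}, the control $u_t^{z_j}$ is then the only optimal one at $\mu_t^z$. Hence, under every optimal policy, the history that contains the anchors is some $w^z$.

A token leaves this history only in its own double block, at a step taken at or after $\sigma_j$. At most one of $p_j$ and $q_j$ leaves, since $f$ equals $1$ at the final state of one of them. The token that leaves is alone in its new history, so its state is known. Its optimal remaining cost, multiplied by its mass, is a number $r_j(z_j)$, which we set to $0$ if no token leaves. This number depends only on the costs after $\sigma_j$, and is computed by a shortest path.

Let $\alpha,\alpha'$ be the states of the anchors at $\sigma_j$. We define
\[
c_{\sigma_j}(x)=2a_jf\big(x\cdot w^0_{[\sigma_j,\bar t)}\big)-\sum_{\sigma_j<t<\tau_j}c_t\big(x\cdot\omega^1_{[\sigma_j,t)}\big)+\xi\one_\alpha(x)+\xi'\one_{\alpha'}(x),
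\]
where $w^0$ corresponds to $z=0$. We choose $\xi$ so that $c_{\sigma_j}(\alpha)=E_{\sigma_j}$, and then $\xi'$ so that
\[
2a_j\Gamma+\xi W+\xi'W'+r_j(1)-r_j(0)=a_j^2-2a_0a_j .
\]
All these numbers have polynomial length. Indeed, each stage adds a polynomial number of digits, and the denominators divide $(W')^m$.

\paragraph{Step 5: the value.}
Suppose that $z_j=1$. By~\eqref{eq:readout}, the first term of $c_{\sigma_j}$ contributes $2a_j(\Gamma+\sum_{i<j}a_iz_i)$ along $w^z$. The second term cancels exactly the costs paid along $w^z$ during $(\sigma_j,\tau_j)$. So the best policy that follows $w^z$ costs
\[
\sum_jr_j(0)+\sum_jz_j\Big(a_j^2-2a_0a_j+2a_j\sum_{i<j}a_iz_i\Big)
=\sum_jr_j(0)-a_0^2+\Big(\sum_ja_jz_j-a_0\Big)^2 .
\]
This way of writing Subset Sum is the one used for half-products by \citet{bb}. The answer is positive if and only if $V_0(\mu_0)=\sum_jr_j(0)-a_0^2$. Taking $b_0=\mu_0/|\mu_0|$ proves Theorem~\ref{th:exact}.

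\paragraph{Step 6: the polytope.}
Since $c_{\sigma_j}(\alpha)=E_{\sigma_j}$, an optimal policy never applies $u_{\sigma_j}^1$ to a token that is alone in its history and lies at $\alpha$. Every optimal policy therefore satisfies
\[
\mathbb{P}(X_{\sigma_j}=\alpha,\ U_{\sigma_j}=u_{\sigma_j}^1)=z_jW/|\mu_0| .
\]
When the Subset Sum instance has solutions, the optimal face of $P(\sys,b_0)$ thus projects onto their convex hull.

We finish with a standard encoding (compare \citealp{pv,at}). Take $m=k^2$ binary variables, namely $z_i$ for $i\le k$, and $z'_{il},z''_{il}$ for $i<l$. Impose the equations $z_i+z_l+2z'_{il}+z''_{il}=3$. Each $(z_1,\dots,z_k)$ extends to a unique solution, and in it $z'_{il}=1-z_iz_l$. The left-hand sides are at most $5$. Using them as digits in base $6$ gives one equivalent Subset Sum equation. This proves Theorem~\ref{th:lp}.\qed

\subsection{Supports and proof of Theorem~\ref{th:scheme}}\label{app:scheme}

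Let $d$ be the largest integer with the following property. There are a time $t$, states $x_1,\dots,x_d\in\XX$ and \emph{distinct} states $y_1,\dots,y_d\in\XX$ such that each $z\in\{0,1\}^d$ has a word $w^z$ on $[0,t)$ with
\[
x_i\cdot w^z=y_i\iff z_i=1 .
\]
The $x_i$ are then distinct too.

\begin{lemma}\label{lem:count}
An integer mass vector $\mu$ of mass $D$ has at most $(n(D+1)^2)^{2d\ell}$ images $\mu\cdot w$ at each time. Moreover, $\log_2S\le6d\ell^2$ and $d=O(\log(2S))$.
\end{lemma}

\begin{proof}
Fix a time. Let $r$ be the largest number of coordinates $y$ for which the images $\mu\cdot w$ take all $2^r$ combinations of two prescribed values per coordinate. By the lemma of \citet{natarajan}, there are at most $(|\XX|(D+1)^2)^r$ images.

We bound $r$ by the linear argument of \citet{smolensky}. The $2^r$ products of subsets of these $r$ coordinates are linearly independent functions of $w$. Each is a linear combination of products of indicators $\one[x\cdot w=y]$ with distinct $y$. For more than $d$ such indicators, some pattern of values never occurs. Expanding the indicator of that pattern expresses their product through its proper subproducts. So the products of at most $d$ indicators span them all, which gives $2^r\le n^{2d}$ and $r\le2d\ell$. Applying the resulting bound to indicator vectors $\mu$ gives $\log_2S\le6d\ell^2$.

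For the last assertion, choose a random $I\subset\{1,\dots,d\}$ of size $s=\lfloor d/8\rfloor$. For a given $z$, at most $d$ couples $i\ne l$ satisfy $x_i\cdot w^z=y_l$. On average, at most $s/8$ of them lie in $I$. So, for some $I$, at least half of the vectors $z$ have at most $s/4$ such couples in $I$. These vectors have at least $2^{s-1}$ restrictions to $I$. The set $\{x_i\cdot w^z:i\in I\}\cap\XX$ determines the restriction up to $s/4$ coordinates, which leaves at most $2^{0.82s}$ possibilities. Hence $S+1\ge2^{0.18s-1}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:scheme}]
Let $D=\lceil n^2/\varepsilon\rceil$ and $\mu(x)=\lceil Db_0(x)\rceil$. Every trajectory costs at most $n$ in absolute value, so
\[
|V_0(\mu)/D-V_0(b_0)|\le n\|\mu/D-b_0\|_1\le\varepsilon .
\]
Compute $V_0(\mu)$ by~\eqref{eq:dp} over the reachable mass vectors. Since $|\mu|\le D+n$, Lemma~\ref{lem:count} bounds their number by $(n/\varepsilon)^{O(\ell\log(2S))}$.
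\end{proof}

\subsection{Proof of Theorem~\ref{th:inapprox}}\label{app:inapprox}

Masses and costs must now be polynomially bounded. We therefore tolerate some switches between words, and show that they do not help.

\paragraph{Step 1: a grid with private lanes.}
Let $K=2m(10\delta+5)$. By Lemma~\ref{lem:count}, we have $d\ge\log_2S/(6\ell^2)$. Apply Theorem~\ref{th:grid} with $g_{x_i}=\one_{y_i}$ for the $d$ states of \S\ref{app:scheme}, and with $g_x$ constant otherwise. This gives a grid of order $3K^2$. After exchanging words where necessary, its final states $y_i^1$ are distinct elements of $\XX$.

Let $i$ exclude $l$ when $y_i^0=y_l^1$. Keep $K^2$ tokens none of which excludes another, and apply Lemma~\ref{lem:tidy}. We obtain a tidy grid of order $K$ in which each thread $(i,1)$ is alive and meets no thread of another token. We call it \emph{lane} $i$. Choose flags by Lemma~\ref{lem:flags}.

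\paragraph{Step 2: selection of blocks.}
Discard the blocks of the flags, and those in which two flags merge. At least $K/2$ blocks remain, and $|H_t^0|=|H_t^1|$ in each of them.

In a remaining block $j$, let $\sigma_j$ be the first time at which the two words differ. Their controls differ there, because a flag survives both letters. Let $\tau_j$ be the first time after $\sigma_j$ with $H_t^0=H_t^1$. Let $j$ exclude the following other indices:
\begin{itemize}
\item[(i)] the block in which the thread $(j,0)$ first meets a flag, if any;
\item[(ii)] the tokens with a thread that shares the state of $(j,0)$ at a boundary where this state is in $\XX$ and carries no flag;
\item[(iii)] the tokens counted in Lemma~\ref{lem:flags}(c) at time $\tau_j$.
\end{itemize}
Threads of different tokens that meet stay together. So Lemma~\ref{lem:flags}(b), applied at the last boundary concerned, bounds (ii) by $\delta+1$. In total, $j$ excludes at most $5\delta+2$ indices, and we can select $m$ indices none of which excludes another. These choices form the advice.

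Let the graph have $p\ge1$ vertices. Assign the first $p$ selected indices to its vertices, and the others to its edges.

\paragraph{Step 3: checkpoints and exits.}
In each unselected block $i$, replace both words with $v_i^c$ if $(i,c)$ is a flag, and with $v_i^0$ otherwise. In each edge block $j$, replace $v_j^1$ with $v_j^0$ from $\tau_j$ on.

For a \emph{label} $e\in\{0,1\}$, let $u_t^e$ be the control of the resulting word of index $e$. Let $H_t^e$ be the set of states of all the flags. Let $Z_t^e$ be the set of states in $\XX\setminus H_t^e$ of the threads of vertex tokens. Inside its own block, a vertex token contributes only its thread of index $e$. In an edge block, from $\tau_j$ on, both labels receive the sets of label $0$. At the boundaries, the sets do not depend on the label.

The \emph{checkpoints} are the boundaries, the times $\tau_j$ of edge blocks, and the times with $u_t^0\ne u_t^1$. At a checkpoint, the control identifies the label, or else both labels have the same letters and sets until the next checkpoint.

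Let $t<t'$ be consecutive checkpoints. The word of label $e$ maps $H_t^e$ onto $H_{t'}^e$. It sends some states of $Z_t^e$, which we call \emph{exits}, into $H_{t'}^e\cup\{\partial\}$. By tidiness, at most one exit leads to $\partial$. We claim that
\begin{equation}\label{eq:inj}
\text{the other states of $Z_t^e$ are mapped injectively into $Z_{t'}^e$.}
\end{equation}
They stay on their threads, by (iii) in the case $t'=\tau_j$. Suppose that two of them meet. Neither thread is a lane, and at least one belongs to another block, so they do not reach $\partial$ in this block. By (ii), they have met a flag by the end of the block. Thus $t'$ is an inner checkpoint, and the block is a selected one. The thread that belongs to another block first meets a flag in this one, which contradicts (i).

\paragraph{Step 4: masses and costs.}
Put $R=2pT$ and $W=pR$. Each vertex token has mass $1$, each flag has mass $W$, and all other states have mass $0$. Before $t_K$, allow only the controls $u_t^0$ and $u_t^1$. The nonzero costs are as follows.
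\begin{itemize}
\item At a checkpoint $t<t_K$, the control $u_t^e$ costs $1$ on $Z_t^e$, and $W$ outside $H_t^e\cup Z_t^e$.
\item It costs $R$ more at each exit that leads to $H_{t'}^e$.
\item In the block $j$ of an edge $\{i,l\}$, the control $u_{\sigma_j}^0$ costs $R$ more on lane $i$, and $u_{\sigma_j}^1$ costs $R$ more on lane $l$.
\item At time $t_K$, each state of $Z_{t_K}^0$ that is not on a lane costs $R$.
\end{itemize}
Finally, going backward in time, we reset the cost of $u_t^e$ at each exit that leads to $\partial$. We choose it so that a unit mass known to be there, using $u_t^e$ and then acting optimally, pays exactly $R$ from time $t$ on. Only these last costs can be negative. By backward induction, every trajectory has a nonnegative cost from any time on. All these costs are at most $4n^4$ in absolute value.

\paragraph{Step 5: the value.}
Let $\mu_0$ be the mass vector, and $\nu$ the size of a minimum vertex cover. We show that
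\begin{equation}\label{eq:vc}
R\nu\le V_0(\mu_0)\le R\nu+R/2 .
\end{equation}

For the upper bound, use label $0$ in the blocks of a minimum cover, and label $1$ in the other vertex blocks. In each edge block, use a label that charges the lane of a vertex of the cover. That lane is empty. Each token of the cover pays $R$ once, at an exit or at $t_K$. The flags pay nothing, and the unit costs total at most $pT=R/2$.

For the lower bound, take any policy that uses allowed controls, and follow the history that contains the flags. Call a checkpoint \emph{regular} if, for the label $e$ chosen there, the flags lie in $H_t^e$ and the vertex tokens of this history lie in $H_t^e\cup Z_t^e$. At a first irregular checkpoint, either a flag pays at least $1$ per unit mass from then on, or a vertex token pays at least $W$. That token has paid no negative cost before, so the total is at least $W\ge R\nu$.

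Suppose now that all checkpoints are regular. We show by induction that the flags fill $H_t^e$, and that the vertex tokens that have not taken an exit occupy distinct states of $Z_t^e$. This holds at time $0$, and it is preserved between checkpoints by~\eqref{eq:inj}. Since $|H_t^0|=|H_t^1|$, a regular change of label requires $H_t^0=H_t^1$, so it is preserved at such a change too.

In particular, the label cannot change strictly between $\sigma_j$ and $\tau_j$ in an edge block. So, after the last vertex block, each token that has not taken an exit remains on one thread. Let $I$ be the set of vertices whose lanes are then occupied. Each lane holds at most one token. The other $p-|I|$ vertex tokens pay at least $R$ each, at an exit or at $t_K$. Each edge with both ends in $I$ costs $R$ more. The complement of $I$, together with one end of each such edge, is a vertex cover. The total is therefore at least $R\nu$, which proves~\eqref{eq:vc}.

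It remains to normalize. We have $|\mu_0|\le2n^4$ and, after applying Remark~\ref{rem:forbid}, all costs are at most $9n^5$ in absolute value. Divide the masses by $|\mu_0|$ and the costs by $9n^5$. An error of $n^{-12}$ on the value of the resulting instance is an error of at most $18n^{-3}<R/5$ on $V_0(\mu_0)$. By~\eqref{eq:vc}, this determines $\nu$.\qed

\end{document}
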